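# The Cost of the Testing Phase in Cross Validation over Nested Classes, with Counterexamples for the Training-Test Split

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kearns bounded the error of cross validation with a single training-test split by an approximation rate, an estimation rate, and a test term of order $\sqrt{\log(d_{max})/(\gamma m)}$. Here $m$ is the sample size, $\gamma$ is the test fraction, and $d_{max}$ is the number of classes. We determine how far the test term can be reduced when the hypotheses minimize training error over nested classes. In terms of expected error, we prove the following.

- If there are polynomially many distinct hypotheses, $d_{max}$ can be replaced, up to a constant factor in the test term, by $2/\gamma+n(\rho+\omega)^2$. Here $n$ is the training size, $\rho$ is the estimation rate of the comparison class, and $\omega$ is the expected overfitting of the selected hypothesis.
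- This test term is optimal up to a constant whenever its logarithm diverges and is $o(\gamma m)$.
- The two rates do not determine the best split, even when they follow power laws. For one fixed structure, learning algorithm and input distribution, unrealizable targets with asymptotically equal rates place the optimal $\gamma$ anywhere in $(0,1)$. For every $\delta>0$, every fixed $\gamma$ loses a factor $m^{1/2-\delta}$ in excess error on some of these targets.

## 1 INTRODUCTION

We study the simplest form of cross validation. One hypothesis is trained in each class of a nested sequence, and a held-out test set chooses among them. Kearns [9] bounded the resulting error. He then optimized his bound over the test fraction $\gamma$, and proposed four qualitative properties of the split that should hold whenever the estimation rate is close to a power law. He closed by asking for problems that strongly violate these properties.

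His proof makes no use of the nesting of the classes. Later bounds also charge for the logarithm of the number of candidates [2, 15], or for an assumed bound on their metric complexity [11]. An ordering is known to remove the logarithm for linear smoothers in regression [10, 1], by arguments that rely on linearity.

In the first part of this paper we show that nesting helps for arbitrary classes and distributions. Consider the trained hypotheses whose training and generalization errors lie within $x\ge n^{-1/2}$ of a given level. They can have about $nx$ different training errors. We prove that on a test set of comparable size they fluctuate no more than a family of size polynomial in $1+nx^2$. At $x=n^{-1/2}$, this reduces the effective number of candidates from $\sqrt n$ to a constant. We then prove a matching lower bound. In the second part we give a problem with power law learning curves on which all four properties fail.

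The main step exchanges a few training examples for fresh ones. Related perturbations have been used to study near-minimizers over a single Donsker class [4] and the peaks of Gaussian fields [8]. We also use the standard Lindeberg argument for maxima [5, 6]. The main example in our lower bound is a form of Derrida's random energy model [7], and the overfitting of a test set by many candidates was studied by Ng [14]. Recent lower bounds for multifold cross validation [13] concern the estimation of an error rather than the selection of a hypothesis.

## 2 THE FORMALISM

Let $H_1\subset\cdots\subset H_{d_{max}}$ be classes of boolean functions. Kearns takes $d_{max}$ to be the *fitting number*, an index at which every training sample can be fitted perfectly. We allow any finite cutoff.

Labeled examples are drawn independently from an arbitrary distribution, and $\epsilon_g(h)$ is the probability that $h$ disagrees with the label. Of the $m$ examples, $n=(1-\gamma)m\ge1$ form the training sample $S$ and $k=\gamma m\ge1$ form the test sample. We write $\epsilon_t$ and $\epsilon_t''$ for the fractions of mistakes on these two samples.

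A learning algorithm $L$, which sees only $S$, returns a minimizer $h_d$ of $\epsilon_t$ in each $H_d$. Cross validation selects the $h_d$ with the least test error, breaking ties toward smaller $d$. We call this hypothesis $\hat h$ and put $\epsilon_{cv}=\mathbf E\,\epsilon_g(\hat h)$.

Our upper bound assumes the following for some constant $a\ge1$.

**(P)** *At most $(2n)^a$ of the hypotheses $h_d$ are distinct.*

This holds if the fitting number is polynomial, as assumed in [9]. It also holds for *any* cutoff if $L$ keeps its previous hypothesis unless the training error drops.

Throughout, $C$ denotes a constant that depends only on $a$ and may change from line to line. Logarithms are natural, $x_+=\max\{x,0\}$, and an empty maximum is zero. We assume the usual measurability conditions. The concentration inequalities we use are in [3].

## 3 THE APPROXIMATION AND ESTIMATION RATES

The *approximation rate* and the expected *estimation rate* are
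$$\epsilon_g(d)=\inf_{h\in H_d}\epsilon_g(h),\qquad \rho(d,n)=\mathbf E\,[\epsilon_g(h_d)-\epsilon_t(h_d)].$$
Since $\mathbf E\,\epsilon_t(h_d)\le\epsilon_g(d)$, we have
$$0\le \mathbf E\,\epsilon_g(h_d)-\epsilon_g(d)\le\rho(d,n). \tag{1}$$
Hoeffding's maximal inequality on the test sample now gives Kearns's theorem in expectation:
$$\epsilon_{cv}\le\min_d\{\epsilon_g(d)+\rho(d,n)\}+\sqrt{\frac{\log d_{max}}{2\gamma m}}. \tag{2}$$

We need one more quantity, the overfitting of the selected hypothesis:
$$\omega=\mathbf E\,(\epsilon_g(\hat h)-\epsilon_t(\hat h))_+ .$$
Classes that overfit badly contribute to $\omega$ only when they are selected.

## 4 THE BOUND

**Theorem 1** *For any nested classes, any distribution, and any training error minimizer satisfying (P),*
$$\epsilon_{cv}\le\min_d\left\{\epsilon_g(d)+\rho(d,n)+C\sqrt{\frac{\log\big(2/\gamma+n(\rho(d,n)+\omega)^2\big)}{\gamma m}}\right\}. \tag{3}$$

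No assumption on VC dimension, noise or stability is needed. The proof first controls the hypotheses on an auxiliary test sample whose size $r$ we are free to choose, and then transfers the result to size $k$. We write $e_Q(h)$ for the number of mistakes of $h$ on a sample $Q$.

**Lemma 1** *Let $B$ be a fresh sample of size $1\le r\le n$, and let $\ell$ be a real number. Then*
$$\mathbf E\max_{d:\ \epsilon_t(h_d)\ge\ell}\left(\ell-\frac{e_B(h_d)}r\right)_+^2\le \frac{C\log(2n/r)}r .$$

**Proof:** Choose $r$ positions of $S$ uniformly at random, independently of everything else. Let $A$ be the examples in these positions and $S_0$ the rest. Then $S_0$, $A$ and $B$ are independent samples. For $Q\in\{A,B\}$ put
$$T_d(Q)=\min_{h\in H_d}e_{S_0\cup Q}(h),\qquad \tau_d=\mathbf E\,[T_d(Q)\mid S_0].$$
The value $\tau_d$ is the same for both choices of $Q$. By nesting, $T_d(Q)$ and $\tau_d$ are nonincreasing in $d$. Let $\theta=r/(4n)$ and
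$$U_Q=\max_d\big(|T_d(Q)-\tau_d|-\theta|\tau_d-n\ell|\big)_+ .$$

We first bound $U_Q$. Fix $S_0$. For each integer $j$, the indices $d$ with $j\sqrt r\le\tau_d-n\ell<(j+1)\sqrt r$ form an interval. On this interval $|\tau_d-n\ell|\ge(|j|-1)\sqrt r$. By monotonicity, $|T_d(Q)-\tau_d|$ exceeds the larger of its values at the two endpoints by at most $\sqrt r$.

Changing one example of $Q$ changes $T_d(Q)$ by at most one. McDiarmid's inequality therefore gives $\Pr[|T_d(Q)-\tau_d|\ge y\sqrt r]\le2e^{-2y^2}$ for each $d$. A union bound over the endpoints shows that, for $y\ge0$,
$$\Pr[U_Q\ge(2+y)\sqrt r]\le\sum_{j\in\mathbb Z}4e^{-2(y+\theta|j|)^2}\le\frac8\theta e^{-2y^2}.$$
Integrating this tail gives $\mathbf E\,U_Q^2\le Cr\log(2n/r)$.

Now take any $d$ with $\epsilon_t(h_d)\ge\ell$, and put $u=T_d(A)-n\ell=e_S(h_d)-n\ell\ge0$. From $|\tau_d-n\ell|\le u+U_A+\theta|\tau_d-n\ell|$ we obtain $|\tau_d-n\ell|\le2(u+U_A)$. Since $h_d$ attains $T_d(A)$ and is a candidate for $T_d(B)$,
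$$\begin{aligned}
e_A(h_d)-e_B(h_d)&\le T_d(A)-T_d(B)\\
&\le U_A+U_B+2\theta|\tau_d-n\ell|\\
&\le2U_A+U_B+ru/n .
\end{aligned}$$

Average over the random positions, holding $S$, $B$ and all the hypotheses fixed. The average of $e_A(h_d)$ is $r\ell+ru/n$, so $u$ cancels:
$$r\ell-e_B(h_d)\le\mathbf E\,[2U_A+U_B\mid S,B].$$
The right side does not depend on $d$, and Jensen's inequality completes the proof. ∎

For a fixed finite set $F$ of hypotheses, define
$$w_r(F)=\mathbf E\max_{h\in F}(\epsilon_g(h)-e_B(h)/r)_+,\qquad |B|=r.$$
The next lemma is a standard consequence of Lindeberg's method [5].

**Lemma 2** *Let $|F|\le K$ with $K\ge2$, and put $\lambda=\log(2K)$. If $\min\{r,k\}\ge\lambda^7$, then $\sqrt k\,w_k(F)\le\sqrt r\,w_r(F)+C$.*

**Proof:** The quantity $\sqrt r\,w_r(F)$ is the expected largest coordinate of $r^{-1/2}\sum_{i\le r}X_i$. Here the $X_i$ are independent, identically distributed, centered vectors in $[-1,1]^{|F|+1}$, with one coordinate identically zero. Let the $G_i$ be independent centered Gaussian vectors with the same covariance. Then $\mathbf E\|G_i\|_\infty^3\le C\lambda^{3/2}$.

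The function $b^{-1}\log\sum_je^{bv_j}$ is within $\lambda/b$ of $\max_jv_j$. Its third derivative in a direction $y$ is at most $8b^2\|y\|_\infty^3$ in absolute value. Replace the $X_i$ by the $G_i$ one at a time, and expand to second order. The first two moments agree, so
$$\big|\sqrt r\,w_r(F)-\mathbf E\max_jG_{1j}\big|\le C\big(\lambda/b+b^2\lambda^{3/2}r^{-1/2}\big).$$
For $b=(r/\lambda)^{1/6}$ the right side is at most $C(\lambda^7/r)^{1/6}$. The same estimate holds for $k$. ∎

**Lemma 3** *Assume (P). Fix $\ell$ and $x\ge n^{-1/2}$. Let $F_x$ be the set of those $h_d$ with $\epsilon_g(h_d)\le\ell+x$ and $\epsilon_t(h_d)\ge\ell-x$, and let $Y_x=\max_{h\in F_x}(\epsilon_g(h)-\epsilon_t''(h))_+$. Then*
$$\mathbf E\,Y_x^2\le C\log(2/\gamma+nx^2)/k .$$

**Proof:** Put $r=\lceil x^{-2}\rceil\le n$, $K=(2n)^a$ and $\lambda=\log(2K)$.

Suppose first that $\min\{r,k\}<\lambda^7$. Then $2/\gamma+nx^2\ge\max\{2,n/\lambda^7\}$, and hence $\lambda\le C\log(2/\gamma+nx^2)$. Hoeffding's inequality and a union bound give $\mathbf E\,Y_x^2\le C\lambda/k$, which suffices.

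Otherwise $r>1$, so $x<1$ and $rx^2\le2$. Every $h\in F_x$ satisfies
$$\epsilon_g(h)-e_B(h)/r\le2x+\big(\ell-x-e_B(h)/r\big).$$
Lemma 1 at level $\ell-x$, together with Jensen's inequality, gives
$$\mathbf E\,[r\,w_r(F_x)^2]\le 16+C\log(2n/r)\le C\log(2nx^2).$$
Conditionally on the training phase, $Y_x$ has mean $w_k(F_x)$. Its conditional variance is at most $1/k$ by the Efron–Stein inequality. Applying Lemma 2 conditionally finishes the proof. ∎

**Proof of Theorem 1:** Fix $d$, and write $\ell=\epsilon_g(d)$ and $\rho=\rho(d,n)$. Put
$$R=\mathbf E\,(\epsilon_g(\hat h)-\epsilon_g(h_d))_+,\qquad \xi=(\epsilon_g(\hat h)-\ell)_++(\epsilon_g(\hat h)-\epsilon_t(\hat h))_+ .$$
By (1), we have $\epsilon_{cv}\le\ell+\rho+R$ and $\mathbf E\,\xi\le R+\rho+\omega$.

Let $x_j=4^j(R+\rho+\omega+n^{-1/2})$, and let $\hat\jmath$ be the least $j\ge0$ with $\xi\le x_j$. Markov's inequality gives $\Pr[\hat\jmath=j]\le4^{1-j}$.

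If $\epsilon_g(\hat h)>\epsilon_g(h_d)$, then $\epsilon_g(\hat h)>\ell$, and so $\hat h\in F_{x_{\hat\jmath}}$. Since $\epsilon_t''(\hat h)\le\epsilon_t''(h_d)$, we always have
$$(\epsilon_g(\hat h)-\epsilon_g(h_d))_+\le Y_{x_{\hat\jmath}}+|\epsilon_t''(h_d)-\epsilon_g(h_d)| .$$
By Cauchy–Schwarz and Lemma 3,
$$R\le\sum_{j\ge0}2^{1-j}\big(\mathbf E\,Y_{x_j}^2\big)^{1/2}+\frac1{2\sqrt k}\le C\sqrt{\frac{\log(2/\gamma+nx_0^2)}k}.$$

Let $\Gamma=2/\gamma+n(\rho+\omega)^2\ge2$. Since $n\le k/\gamma$, we have $2/\gamma+nx_0^2\le3\Gamma(1+kR^2)$. Therefore
$$kR^2\le C\log\Gamma+C\log(1+kR^2). \tag{4}$$
The last term is at most $kR^2/2$ plus a constant. Thus $kR^2\le C\log\Gamma$, which proves (3). ∎

The heuristic analysis in [9] treats $\epsilon_g(d)+\rho(d,n)$ as the actual error of $h_d$, so that overfitting is always paid for in generalization error. Under an assumption of this kind, $\omega$ can be eliminated.

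**Corollary 1** *Let $\epsilon_{min}=\epsilon_g(d_{max})$ and $I=\min_d\{\epsilon_g(d)+\rho(d,n)\}-\epsilon_{min}$. Assume (P), and suppose that for some $\Lambda\ge1$,*
$$\mathbf E\max_d\Big(\epsilon_g(h_d)-\epsilon_t(h_d)-\Lambda\big(\epsilon_g(h_d)-\epsilon_{min}\big)\Big)_+\le\Lambda/\sqrt n. \tag{5}$$
*Then*
$$\epsilon_{cv}-\epsilon_{min}\le I+C\sqrt{\frac{\log\big(\Lambda(2/\gamma+nI^2)\big)}{\gamma m}} .$$
*In particular, for fixed $\gamma$, $\Lambda$ and $\delta>0$, the right side is at most $(1+\delta)I+O(m^{-1/2})$.*

**Proof:** Let $R=(\epsilon_{cv}-\epsilon_{min}-I)_+$. At the minimizing $d$ we have $\rho(d,n)\le I$, and (5) gives $\omega\le\Lambda(I+R+n^{-1/2})$. The argument of the logarithm in (3) is therefore at most $12\Lambda^2(2/\gamma+nI^2)(1+kR^2)$. Solve for $R$ as in (4). The last claim follows because $\sqrt{\log(1+y^2)}=o(y)$ as $y\to\infty$. ∎

## 5 A CASE STUDY: THE FEATURE PROBLEM

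We now show that both terms inside the logarithm of (3) are needed. In the *feature problem*, the input is a sequence of bits $(y,z_0,z_1,\dots)$, and the target is the fair bit $y$. The feature $z_j$ differs from $y$ with probability $p_j$, independently of $y$ and of the errors of the other features. Each hypothesis is a single feature.

**Theorem 2** *Let $n,k,J\to\infty$ with $\log J=o(k)$. In each of the two cases below there is a feature problem, with $H_d$ of VC dimension at most $d$, such that for every training error minimizer*
$$\epsilon_{cv}\ge\min_d\{\epsilon_g(d)+\rho(d,n)\}+(1-o(1))\sqrt{\frac{\log J}{2k}} .$$

*(a) If $8(n/k)\log J\le J\le n/10$, the problem has $d_{max}=J$, and $\omega$ and all the $\rho(d,n)$ are at most $\sqrt{J/n}$.*

*(b) If $J^3\le n/k$, the problem has $d_{max}=J+1$, and $\omega$ and all the $\rho(d,n)$ are at most $1/\sqrt n$.*

**Proof:** Fix $\kappa\in(0,1)$. Let $\Delta=\kappa\sqrt{\log J/(2k)}$ and $p_0=1/2-\Delta$. In each case we first show that, with probability tending to one, $J^{1-o(1)}$ distinct features other than $z_0$ occur among the $h_d$.

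*Case (a).* Let $p_j=1/2$ for $j\ge1$. Take $H_1=\{z_0\}$ and $H_d=\{z_0,\dots,z_{2^d}\}$ for $2\le d\le J$. Hoeffding's maximal inequality gives the bounds on $\rho$ and $\omega$.

Let $M_d$ be the least number of training mistakes among $z_1,\dots,z_{2^d}$. Let $q$ be the distribution function of the binomial law with parameters $n$ and $1/2$. With probability at least $1-1/J-Je^{-J}-2^Je^{-n/8}$, all $2\le d\le J$ satisfy
$$q(M_d)>2^{-d}/J^2,\qquad q(M_d-1)<J2^{-d},\qquad M_d\ge n/4 .$$
The first inequality uses a union bound, the second uses $(1-v)^{2^d}\le e^{-v2^d}$, and the third uses Hoeffding's inequality.

For $j\ge n/4$, the ratio of consecutive binomial coefficients gives $q(j)\le5q(j-1)$. Hence $M_d=M_{d'}$ implies $|d-d'|<\log_2(5J^3)$. So $M_d$ takes $J^{1-o(1)}$ values on the range $d\ge J/2$.

Let $e_0$ be the number of training mistakes of $z_0$. If $e_0\le M_d$ for some $d\ge J/2$, then $q(e_0)\le5J2^{-J/2}$. If $p_0$ were $1/2$, this last event would have probability at most $5J2^{-J/2}$. The likelihood ratio for the actual $p_0$ has second moment $(1+4\Delta^2)^n\le e^{J/4}$. By Cauchy–Schwarz, the actual probability tends to zero. Outside this event, each $h_d$ with $d\ge J/2$ differs from $z_0$ and makes exactly $M_d$ mistakes, as required.

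*Case (b).* Let $p_j=1/2-j/(J\sqrt k)$ for $1\le j\le J$. Let $H_d$ contain the first $d$ members of the list $z_1,\dots,z_J,z_0$. For large $J$, the errors decrease along the list in steps of at least $1/(J\sqrt k)$. By Hoeffding's inequality, the training errors also strictly decrease, except with probability $Je^{-J/2}$.

When they do, $h_d$ is the $d$th member of the list, and the selected feature depends only on the test sample. Treating the exceptional event by Cauchy–Schwarz, we find that $\omega$ and each $\rho(d,n)$ are at most
$$\frac1{2\sqrt n}+\sqrt{Je^{-J/2}\,\frac{J+1}{4n}}\le\frac1{\sqrt n}.$$

*The testing phase.* Fix $\kappa'\in(\kappa,1)$ and put $v=\kappa'\sqrt{\log J/(2k)}$. Since $v\to0$ and $kv^2\to\infty$, the moderate deviation estimate for the binomial law applies. A feature with $p_j\le1/2$ has test error at most $1/2-v$ with probability at least
$$e^{-(2+o(1))kv^2}=J^{-\kappa'^2+o(1)}.$$
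Given the training phase, these events are independent for distinct features. So with probability tending to one, some candidate other than $z_0$ has test error at most $1/2-v$, while by Hoeffding's inequality $z_0$ does not.

Thus $\epsilon_{cv}\ge1/2-o(\Delta)$. On the other hand, $\min_d\{\epsilon_g(d)+\rho(d,n)\}\le1/2-\Delta+o(\Delta)$, by taking $d=1$ in (a) and $d=J+1$ in (b). Finally, let $\kappa$ tend to one slowly. ∎

To compare with Theorem 1, prescribe a bound $W\in[1,n/10]$ on $n\omega^2$ and on all the $n\rho(d,n)^2$. Suppose $\log(2/\gamma+W)$ diverges and is $o(k)$. If $W\ge(n/k)^2$, use (a) with $J=\lfloor W\rfloor$. Otherwise use (b) with $J=\lfloor(n/k)^{1/3}\rfloor$. In both cases $\log J\ge(1/6-o(1))\log(2/\gamma+W)$. *In this range, the worst-case cost of the testing phase under (P) is therefore of order exactly $\sqrt{\log(2/\gamma+W)/(\gamma m)}$.*

For fixed $\gamma$ and $J=\lfloor n/10\rfloor$, case (a) also shows that (2) is asymptotically sharp, including its constant, when overfitting is unrestricted.

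## 6 POWER LAW DECAY AND THE TRAINING-TEST SPLIT

The four properties proposed in [9] can be summarized as follows.

(A) For simple targets, the choice of $\gamma$ matters little.

(B) It matters more as the target becomes more complex.

(C) One fixed $\gamma$ is nearly optimal across target complexities.

(D) The optimal $\gamma$ decreases as the target becomes more complex.

The rate $\rho(d,n)=d/n$ is among those for which they were predicted. Our next example has this rate, and its hypotheses really do have error close to $\epsilon_g(d)+\rho(d,n)$. It uses a familiar source of slow selection, namely two nearly equally good hypotheses that often disagree [12]. Write $\varphi(\gamma)=\gamma/(1-\gamma)^2$.

**Theorem 3** *Fix $\alpha\in(0,1)$. There are a structure with VC dimension $O(d)$ and fitting number $d_{max}=n$, a training error minimizer, and an input distribution with the following property. For all $\beta\in[0,1/2)$ and $\gamma_0\in(0,1)$ there are noise-free targets, one for each large $m$, such that with $s=\lceil m^\beta\rceil$ and $m\to\infty$:*

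1. *The approximation rate is $\epsilon_g(d)=\frac18+\frac14\big((d+1)^{-\alpha}-(s+1)^{-\alpha}\big)_+$.*
2. *For fixed $\gamma\in(0,1)$, both $\rho(d,n)$ and $\mathbf E\,\epsilon_g(h_d)-\epsilon_g(d)$ equal $(1+o(1))\,d/n$, uniformly for $d\le m^{1/(1+\alpha)}/\log m$.*
3. *For fixed $\gamma\in(0,1)$,*
$$\epsilon_{cv}-\tfrac18=(1+o(1))\frac sn+m^{-\frac12-(\frac12-\beta)\frac{\varphi(\gamma)}{\varphi(\gamma_0)}+o(1)} .$$
4. *Every split that minimizes $\epsilon_{cv}$ tends to $\gamma_0$.*

The rates in parts 1 and 2 do not involve $\gamma_0$.

**Proof:** *The problem.* With probability $1/2$, the input is a sequence $(z_1,z_2,\dots)$ of independent fair bits. Otherwise it is a point $u$ in one of the *cells* $1,2,\dots$. Cell $i$ is a copy of $[0,1]$ carrying uniform mass $\mu_i=(i^{-\alpha}-(i+1)^{-\alpha})/2$.

The class $H_d$ contains two kinds of hypotheses.

- A *regular* hypothesis is a threshold $\mathbf 1[u>\theta_i]$ on each cell $i\le d$, with $\theta_i\in[0,1]$. It is zero on the other cells, and on sequences it equals some $z_j$ with $j\le d$.
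- A *memorizing* hypothesis equals one except at no more than $d$ points.

The classes are nested and have VC dimension $O(d)$. The memorizing hypotheses supply the fitting number. Among training error minimizers, $L$ prefers regular hypotheses, then the smallest thresholds and the smallest $j$.

Let $t=\lceil c_0\sqrt{m\log m}\,\rceil$, where $2c_0^2\varphi(\gamma_0)=1/2-\beta$. The target is $\mathbf 1[u>1/2]$ on the cells $i\le s$, zero on the other cells, and $z_1\wedge z_t$ on sequences.

The choices $z_1$ and $z_t$ each contribute $1/8$ to the error, and any other $z_j$ contributes $1/4$. Memorizing hypotheses have error at least $5/8$. Thus $\epsilon_g(d)=1/8+\sum_{d<i\le s}\mu_i/2$, which is part 1.

*The training phase.* Assume for now that $n/m$ is bounded below. Call a probability *negligible* if it is smaller than every power of $m$. By Hoeffding's inequality, the following hold except with negligible probability.

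- Every $h_d$ with $d\le n/8$ is regular.
- A regular $h_d$ uses $z_1$ if $d<t$. If $d\ge t$, it uses whichever of $z_1$ and $z_t$ does better on $S$.

By symmetry, and because ties have vanishing probability, $z_t$ wins with probability $1/2-o(1)$.

The fitted threshold in cell $i$ is at its largest negative example, or at zero if there is none. Let $\delta_i$ be the mass of its false positives, and put $\Delta_d=\sum_{i\le d}\delta_i$. If $\nu_i\ge\mu_i/2$ is the negative mass of the cell, then $\Pr[\delta_i>y]=(1-y)^n$ for $0\le y<\nu_i$. Hence
$$\mathbf E\,\delta_i=\frac{1-(1-\nu_i)^{n+1}}{n+1}.$$

In the range of part 2 we have $n\nu_i\to\infty$ uniformly, so $\mathbf E\,\Delta_d=(1+o(1))d/n$. Outside a negligible event, $\epsilon_g(h_d)=\epsilon_g(d)+\Delta_d$. The expected training error differs from $\epsilon_g(d)$ negligibly if $d<t$, and by $O(n^{-1/2})=o(t/n)$ if $d\ge t$. This proves part 2.

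We also need that $\Delta_t$ and $\Delta_t-\Delta_s$ both equal $(1+o(1))t/n$, except with negligible probability. Both quantities are nonincreasing as examples are added. We may therefore compare $S$ with Poisson samples of mean sizes $(1\pm\varepsilon)n$, for any fixed $\varepsilon>0$. For these samples the $\delta_i$ are independent truncated exponential variables. Bernstein's inequality gives the claim, since $s=o(t)$.

*A tail estimate.* Let $V$ be a sum of $k\ge1$ independent variables that equal $+1$ with probability $1/8$, equal $-1$ with probability $1/8+\Delta$, and are zero otherwise. As $\Delta\to0$, uniformly in $k$,
$$c\,e^{-(2+o(1))k\Delta^2-C\Delta\sqrt k}\le\Pr[V>0]\le e^{-(2-o(1))k\Delta^2}, \tag{6}$$
where $c>0$ is an absolute constant. The upper bound follows from the Chernoff bound $\big(1-(\sqrt{1/8+\Delta}-\sqrt{1/8})^2\big)^k$.

For the lower bound, change the law so that each sign has probability $p=1/8+\Delta/2$, and let $N$ count the negative terms. Under this law $\Pr[V=0]\le1-2p$, so $\Pr[V>0]\ge p$. By Chebyshev's inequality, the event
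$$0<V\le C\sqrt k,\qquad N\le kp+C\sqrt k$$
has probability at least $c$. The likelihood ratio of the original law is $(1-\eta^2)^N(1-\eta)^V$, where $\eta=\Delta/(2p)$. Since $p\eta^2\le2\Delta^2$, (6) follows.

*The testing phase.* Fix $\gamma$. Each cell $i\le s$ has mass at least a constant times $m^{-(1+\alpha)/2}$. So, except with negligible probability, each such cell has $\delta_i\le\mu_i/4$ and contains more positive test points than false positives. Then $h_s$ beats every $h_d$ with $d<s$. It also beats every memorizing hypothesis, except with negligible probability.

Among regular hypotheses with $d\ge s$ that use the same bit, the test error is nondecreasing in $d$. Hence cross validation selects $h_s$ or $h_t$. It selects $h_t$ exactly when $z_t$ won in training and $h_t$ makes fewer test mistakes than $h_s$.

When $z_t$ has won, the test mistakes of $h_s$ minus those of $h_t$ have the law of $V$ with $\Delta=\Delta_t-\Delta_s$. Here
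$$2k\Delta^2=(2c_0^2\varphi(\gamma)+o(1))\log m .$$
Selecting $h_t$ adds $\Delta=m^{-1/2+o(1)}$ to the error of $h_s$. Part 3 now follows from (6).

*The optimal split.* Fix $0<\gamma_1<\gamma_0<\gamma_2<1$. We need lower bounds that hold uniformly outside $(\gamma_1,\gamma_2)$.

Let $\gamma\le\gamma_1$. With probability at least $1/3$, the training events above hold and $z_t$ wins. Suppose then that $h_t$ makes fewer test mistakes in total than $z_1$ makes on sequences alone. In that case some $d\ge t$ is selected, and its error is at least $1/8+\Delta_t$. Applying (6) with $\Delta=\Delta_t$ gives, uniformly for $\gamma\le\gamma_1$,
$$\epsilon_{cv}-\tfrac18\ge m^{-1/2-2c_0^2\varphi(\gamma_1)-o(1)}.$$
This exceeds $s/m$ by a positive power of $m$.

Let $\gamma\ge\gamma_2$. Since $\delta_i\le\mu_i/2$ for $i\le s$, every $h_d$ has error at least $1/8+\Delta_s$. The mean of $\Delta_s$ is nonincreasing in $n$, so
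$$\epsilon_{cv}-\tfrac18\ge(1-o(1))\frac{s}{(1-\gamma_2)m}.$$

By part 3, any fixed $\gamma\in(\gamma_0,\gamma_2)$ eventually beats both lower bounds. This proves part 4. ∎

The proof shows that the least excess error over $1/8$ is $(1+o(1))s/((1-\gamma_0)m)$. A fixed $\gamma<\gamma_0$ therefore loses a factor
$$m^{(\frac12-\beta)(1-\varphi(\gamma)/\varphi(\gamma_0))+o(1)} .$$
Measured by this factor, all four properties fail.

- The loss is polynomial even for $s=1$, contrary to (A).
- For given $\gamma$ and $\gamma_0$, the loss shrinks as the target becomes more complex, contrary to (B).
- For any fixed $\gamma$, taking $\beta=0$ and $\gamma_0$ near one makes the loss at least $m^{1/2-\delta}$, contrary to (C).
- We may choose $\gamma_0$ to be any function of $\beta$, for instance an increasing one, contrary to (D).

Theorem 3 concerns expected error, and the loss comes from rare selections of $h_t$. The feature problem gives a failure of (C) with high probability. In case (a) of Theorem 2, take $J=\lfloor m/\log m\rfloor$ and $\Delta=\sqrt{\log m/(2\gamma_0m)}$. For fixed $\gamma<\gamma_0$, that proof shows that the selected feature has excess error $\Delta$ with probability tending to one. For fixed $\gamma>\gamma_0$, Hoeffding's inequality and a union bound over the candidates show that $z_0$ is selected with probability tending to one.

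In summary, the worst-case cost of the testing phase over nested classes is governed by the test fraction and the amount of overfitting. The best split for a particular problem also depends on how the errors of the hypotheses overlap, which the approximation and estimation rates do not record. Our counterexamples are constructed for this purpose and have unrealizable targets. It would be interesting to know whether violations of the same size occur for standard classes such as sparse perceptrons.
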